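# Determinantal Sampling Rule for Ranking-and-Selection with Common Random Numbers

Claude

*Autonomous unpublished manuscript*

***Abstract*— Unequal sample sizes and common random numbers both reduce the cost of ranking and selection. We determine, within a factor of 2, how much they can save together. Outputs are jointly normal with a nonsingular covariance matrix, and all observations have the same cost. A procedure may choose adaptively which system to run on which seed, and it must select a system within $\delta$ of the best with probability $1-\alpha$ for every mean vector. Suppose that the best system leads by at least $\delta$. We prove that (1) for known covariance and $\alpha\to0$, the least expected total sample size lies, to first order, between $2G^2\log(1/\alpha)$ and $4G^2\log(1/\alpha)$, where $G$ is the sum of the square roots of the eigenvalues of a weighted covariance matrix of differences; (2) the factor of 2 between the bounds can be replaced by one tending to 1 when the hardest single comparison costs a vanishing fraction of $G^2$; (3) the upper bound is achieved by drawing the systems that share a seed from a mixture of determinantal distributions; (4) for unknown covariance, the procedure remains valid in finite time, and its sample size bound gains an additive term that depends on neither $\delta$ nor the covariance.**

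## I. INTRODUCTION

A ranking-and-selection procedure uses simulation to find the system with the largest mean among $k$ systems. In the frequentist formulation that goes back to [1], the experimenter fixes a tolerance $\delta$ and an error probability $\alpha$, and wants the total sample size to be small. Two devices are available. One gives different systems different numbers of observations. The other runs several systems on the same seed, so that noise cancels in their differences. It is known as common random numbers (CRN).

The first device is well understood for independent outputs. In the slippage configuration with equal variances, [14] gives the best system $\sqrt{k-1}$ times the sample size of each competitor. The procedures of [13] sample in proportion to standard deviations. Wu, Liu and Luo [25] obtain their rule by minimizing the total sample size subject to a variance requirement on each comparison with the best system. The optimal first-order cost as $\alpha\to0$, without an indifference zone, is given in [12]. Although [25] allows jointly normal outputs, its optimization problem contains no covariance terms, and its unknown-variance procedure is analyzed only asymptotically.

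The second device is usually combined with equal sampling of the surviving systems, as in [21] and [17]. Bayesian and budget allocation methods for CRN appear in [3] and [11]. The closest frequentist work is [22], where a subset of the systems is observed on each seed. Its upper bounds are sums of terms $\mathrm{Var}(X_i-X_j)/(\mu_i-\mu_j)^2$, and its lower bounds concern the worst covariance matrix in a class. One can also treat every subset as a separate experiment in the theory of [2] and [8], or as a separate group in the linear estimators of [23] and [4]. This leads to programs with $2^k-1$ variables, which do not show how the cost depends on the covariance matrix.

We show that the correlated version of the optimization problem in [25] has an explicit solution, apart from the runs of the reference system. Let system 1 be the best, let $\Delta_j=\mu_1-\mu_j\ge\delta$, and define

$$
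G_*=\max_{p}\ \operatorname{tr}\left\{\left[\sqrt{p_ip_j}\,\frac{\mathrm{Cov}(X_1-X_i,\,X_1-X_j)}{(\Delta_i+\delta)(\Delta_j+\delta)}\right]_{i,j\ge2}^{1/2}\right\},
\qquad
\rho_*^2=\max_{j\ge2}\frac{\mathrm{Var}(X_1-X_j)}{(\Delta_j+\delta)^2}.
$$

The first maximum is over probability vectors, and it is a concave problem in $k-1$ variables. Consider normal outputs with a known nonsingular covariance matrix. Let $N^*(\alpha)$ be the least expected sample size at $\mu$ among all procedures that guarantee a good selection for every mean vector. We prove that

$$
2G_*^2\le\liminf_{\alpha\to0}\frac{N^*(\alpha)}{\log(1/\alpha)}\le\limsup_{\alpha\to0}\frac{N^*(\alpha)}{\log(1/\alpha)}\le 2G_*^2\left(1+\min\left\{1,\frac{2\rho_*}{\sqrt\pi\,G_*}\right\}\right). \tag{I.1}
$$

In this setting our contributions are: 1. a lower bound, valid for every $\alpha<1/2$, that covers all adaptive ways of assigning and reusing seeds; 2. an explicit sampling rule that matches it as in (I.1); 3. procedures for known and unknown covariance, with finite-time validity and finite-time sample size bounds; 4. a simple rule using one common stream of seeds, which meets the same variance requirements at $O(\log k)$ times the cost. In one example the coefficient of $\delta^{-2}\log(1/\alpha)$ falls from order $k\log k$, under independent sampling or full CRN, to $O(\log^2k)$.

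Several tools are borrowed. Lemma 2 is an identity from [7] and [20]. The duality in Lemma 1 is familiar from matrix factorization in differential privacy, see [6]. The change of measure follows [16]. Refining estimates in rounds and then verifying a candidate follows [10] and [15], and the determinant argument in Theorem 2 is related to [9]. The main new step is that a mixture of determinantal distributions realizes the optimal information matrix exactly. Running subsets of the systems is therefore as efficient, for the variance requirements of the problem, as observing arbitrary linear combinations of the differences.

Section II gives the procedures and the sampling rules. Section III analyzes the designs, and Section IV proves statistical validity. Section V proves the sample size bounds and gives examples. Section VI concludes.

## II. PROCEDURE

Let $X_{il}$ be the output of system $i$ on seed $l$. The vectors $(X_{1l},\dots,X_{kl})$, $l=1,2,\dots$, are i.i.d. $N(\mu,\Sigma)$, where $k\ge2$ and $\Sigma$ is positive definite. An observation reads one entry $X_{il}$. A procedure chooses the next pair $(i,l)$ from the past observations and its own randomization, and it may return to an old seed. It stops after an almost surely finite number $N$ of observations and selects a system.

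System $i$ is *good* if $\mu_i>\max_j\mu_j-\delta$, where $\delta>0$. A procedure is *valid* if, for every $\mu$, it selects a good system with probability at least $1-\alpha$. This implies the usual guarantee of correct selection when the best system leads by at least $\delta$.

Throughout, $0<\alpha<1/2$, $L=\log(1/\alpha)$, and $0<\epsilon\le1/4$ is a tuning parameter. Put

$$
\beta(D)=\frac1{k(2+L)(2+D/\delta)^2}.
$$

For a covariance matrix $A$, let $D_A$ be the largest standard deviation of a difference $X_i-X_j$ under $A$.

Both procedures call the rule SAMPLE$(b,g,A)$ of Section II-A. Using fresh seeds, it returns estimates $\hat d_j$ of $d_j=\mu_b-\mu_j$, $j\ne b$, whose standard deviations are at most $g_j$ if $\Sigma\preceq A$. Given estimates $\hat\mu$, we write $\hat b$ for a system with the largest estimate, and $\hat\Delta_j=\hat\mu_{\hat b}-\hat\mu_j$.

PROCEDURE 1 (KNOWN COVARIANCE DETERMINANTAL SAMPLING (KCDS))

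Step 1. *Setup.* Let $A=\Sigma$, and set

$$
R=\max\{1,\lceil\log_2(4D_A/\delta)\rceil\},\qquad z^2=2\log\frac{2k(R+2)}{\beta(D_A)},\qquad a^2=2\log\frac3\alpha,
$$

with $z,a>0$. Run all systems on $\lceil z^2\rceil$ common seeds, and let $\hat\mu$ be the vector of sample means.

Step 2. *Refinement.* For $r=R,R-1,\dots,1$, let $\eta_r=2^r\delta$ and call SAMPLE$(\hat b,g,A)$ with

$$
g_j=\frac{\epsilon(\hat\Delta_j+\eta_r)}{6z}.
$$

Replace $\hat\mu_j$ by $-\hat d_j$, with $\hat d_{\hat b}=0$, and update $\hat b$ and $\hat\Delta$.

Step 3. *Comparison.* Call SAMPLE$(\hat b,g,A)$ with

$$
g_j=\frac{\hat\Delta_j+\delta}{(1+\epsilon)(a+z)}.
$$

If $\hat d_j+\delta\ge ag_j$ for every $j\ne\hat b$, stop and select $\hat b$.

Step 4. *Fallback.* Otherwise, run all systems on $\lceil2D_A^2\delta^{-2}\log(3k/\alpha)\rceil$ fresh common seeds, and select the system with the largest sample mean on these seeds.

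The second procedure needs no information about $\Sigma$.

PROCEDURE 2 (UNKNOWN COVARIANCE DETERMINANTAL SAMPLING (UCDS))

Step 1. *Setup.* Run all systems on four common seeds. Let $\hat D$ be the largest sample standard deviation of a difference between two systems. Set

$$
q=\min\{\alpha/3,\ \beta(\hat D)^2\},\qquad \nu=\left\lceil\epsilon^{-2}\left(\sqrt k+\sqrt{2\log(2/q)}\right)^2\right\rceil .
$$

Step 2. *Estimation.* Run all systems on $\nu+1$ fresh common seeds, and let $\hat\Sigma$ be their sample covariance matrix.

Step 3. *Selection.* Run KCDS on fresh seeds with $A=\hat\Sigma/(1-\epsilon)^2$.

### A. Sampling Rule

Fix a reference system $b$, positive targets $g_j$ for $j\ne b$, and a positive definite matrix $A$. With $e_i$ the standard basis vectors, put

$$
x_i=A^{1/2}e_i,\qquad y_j=(x_b-x_j)/g_j .
$$

The $y_j$ form a basis of a $(k-1)$-dimensional space $\mathcal H$, which does not depend on $b$ or $g$. For a set $S$ of systems other than $b$, let $P_S$ be the orthogonal projection onto the span of $\{y_j:j\in S\}$. Unless stated otherwise, $P_S$ and the operators $C$, $M$, $J$ below act on $\mathcal H$.

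A *design* runs $b$ together with the systems in $S$ on $n_S$ seeds, for each nonempty $S$. Its information matrix is $J=\sum_Sn_SP_S$. The proof of Lemma 3 shows that the least squares estimate of $d_j$ then has variance $g_j^2\,y_j^\top J^{-1}y_j$ under $A$. Leaving aside the runs of $b$, we obtain the problem

$$
\min_{n_S\ge0}\ \sum_S|S|\,n_S\qquad\text{s.t.}\quad J\succ0,\quad y_j^\top J^{-1}y_j\le1\ \text{ for all }j\ne b. \tag{II.1}
$$

*1) Determinantal Rule:* For a probability vector $p=(p_j)_{j\ne b}$, define

$$
C(p)=\sum_jp_jy_jy_j^\top,\qquad K(p)=\left[\sqrt{p_ip_j}\,\langle y_i,y_j\rangle\right]_{i,j\ne b}.
$$

These have the same eigenvalues. Set

$$
G=\max_p\operatorname{tr}C(p)^{1/2},\qquad \rho=\max_j\|y_j\|,\qquad T=G^2+G\min\{G,\,2\rho/\sqrt\pi\}. \tag{II.2}
$$

We write $G(b,g,A)$ and $T(b,g,A)$ when the arguments matter. From now on $p$ is a maximizer, $C=C(p)$, $K=K(p)$, and $M=G\,C^{1/2}$.

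Let $K_S$ be the principal submatrix of $K$ on $S$, with $\det K_\emptyset=1$. For $\lambda>0$ define

$$
Q_\lambda(S)=\frac{\det(K_S/\lambda)}{\det(I+K/\lambda)},\qquad\quad \xi(S)=\frac G\pi\int_0^\infty Q_\lambda(S)\,\frac{d\lambda}{\sqrt\lambda}\quad(S\ne\emptyset). \tag{II.3}
$$

The rule SAMPLE$(b,g,A)$ is as follows.

1) Draw independent Poisson variables $n_S$ with means $(1+\epsilon)\xi(S)$.
2) Find the least integer $u\ge0$ with $\sum_Sn_SP_S+uI\succeq M$. Add $u$ to the count of the set of all systems other than $b$.
3) Run this design on fresh seeds. Return the generalized least squares estimates $\hat d_j$, computed from the observed differences $X_{bl}-X_{jl}$ as if the covariance matrix were $A$.

*Remark 1:* The subsets need not be listed. The number of seeds in item 1 is Poisson. For each seed, draw $\lambda$ with density proportional to $(1-Q_\lambda(\emptyset))\lambda^{-1/2}$, and then draw a nonempty set from the determinantal distribution $Q_\lambda$ by the spectral method [18]. This distribution seldom places nearly collinear differences on the same seed.

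*2) Single-Stream Rule:* In the usual form of CRN, each system uses an initial segment of one common list of seeds. To obtain such a design, let $V_0=\{0\}$. For $m=1,\dots,k-1$, choose $j_m$ to maximize the distance from $y_j$ to $V_{m-1}$. Call this distance $s_m$, and let $V_m$ be the span of $y_{j_1},\dots,y_{j_m}$. Run system $j_m$ on the first

$$
n_m=\left\lceil(1+\log k)\max\{s_m^2,\ s_1^2/k\}\right\rceil \tag{II.4}
$$

seeds, and run $b$ on the first $n_1$ seeds. Here $s_m^2$ is the conditional variance of $(X_b-X_{j_m})/g_{j_m}$ given the earlier differences. Thus conditional variances take the role that variances have in the rule of [25].

## III. CONSTRUCTION OF THE OPTIMAL DESIGN

We first relax (II.1) by allowing any positive definite $J$, at cost $\operatorname{tr}J$. Lemma 1 solves the relaxation. Theorem 1 then shows that nothing was lost by relaxing.

*Lemma 1:* All entries of $p$ are positive, and $\operatorname{tr}M=G^2$. The vectors $h_j=M^{-1}y_j$ satisfy

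$$
\langle h_j,y_j\rangle=1,\qquad \sum_jp_jh_jh_j^\top=G^{-2}I_{\mathcal H}. \tag{III.1}
$$

If $M'$ is positive definite on a Euclidean space containing $\mathcal H$, and $y_j^\top M'^{-1}y_j\le1$ for all $j$, then $\operatorname{tr}M'\ge G^2$.

*Proof:* Suppose that $p_j=0$. For $0<t\le1/2$, the matrix $(1-t)C+ty_jy_j^\top$ dominates both $(1-t)C$ and $t(C+y_jy_j^\top)$. The latter has larger rank than $C$, because the $y_i$ are linearly independent. Hence the old nonzero eigenvalues shrink by at most the factor $1-t$, and a new eigenvalue of order at least $t$ appears. The trace of the square root increases for small $t$, which contradicts the choice of $p$.

So $p$ is an interior maximizer, and the partial derivatives $\frac12y_j^\top C^{-1/2}y_j$ are all equal. Their $p$-weighted average is $G/2$. This gives $\langle h_j,y_j\rangle=y_j^\top M^{-1}y_j=1$. Also $\operatorname{tr}M=G^2$ and

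$$
\sum_jp_jh_jh_j^\top=M^{-1}CM^{-1}=G^{-2}I_{\mathcal H}.
$$

For the last claim, the Cauchy–Schwarz inequality gives

$$
1=\langle h_j,y_j\rangle^2\le(h_j^\top M'h_j)(y_j^\top M'^{-1}y_j)\le h_j^\top M'h_j .
$$

Averaging with weights $p_j$ yields $1\le G^{-2}\operatorname{tr}M'$. ■

We record some consequences of (II.2). The trace of the square root is monotone in the semidefinite order. Therefore $G^2$, $\rho^2$ and $T$ are nondecreasing in $A$ and nonincreasing in each $g_j$. They are homogeneous of degree $1$ in $A$ and of degree $-2$ in $g$. Since $\operatorname{tr}K\le\rho^2$,

$$
G^2\le T\le2G^2\le2k\rho^2\le\frac{2kD_A^2}{\min_jg_j^2}. \tag{III.2}
$$

The next identity is known, and we include its short proof.

*Lemma 2:* ([7], [20]) $Q_\lambda$ is a probability distribution, and

$$
\sum_SQ_\lambda(S)P_S=C(C+\lambda I)^{-1}.
$$

*Proof:* For any finite family of vectors $w_j$, the determinant of $I+\sum_jw_jw_j^\top$ is the sum of the Gram determinants of all subfamilies. Taking $w_j=\sqrt{p_j/\lambda}\,y_j$ proves the first claim.

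Now add a vector $w\in\mathcal H$ to the family. The Gram determinant of $w$ together with $\{w_j:j\in S\}$ is $\det(K_S/\lambda)\,w^\top(I-P_S)w$. Hence

$$
\begin{aligned}
\sum_S\det(K_S/\lambda)\,w^\top(I-P_S)w&=\det(I+C/\lambda+ww^\top)-\det(I+C/\lambda)\\
&=\det(I+C/\lambda)\;w^\top(I+C/\lambda)^{-1}w .
\end{aligned}
$$

Divide by $\det(I+C/\lambda)=\det(I+K/\lambda)$. Since $w$ is arbitrary, $\sum_SQ_\lambda(S)(I-P_S)=\lambda(C+\lambda I)^{-1}$. ■

*Theorem 1:* The design $\xi$ has information matrix $M$. It solves (II.1), and the optimal value is exactly $G^2$. Its total cost, including the runs of $b$, satisfies $\sum_S(|S|+1)\xi(S)\le T$.

*Proof:* For $t>0$,

$$
\frac1\pi\int_0^\infty\frac t{t+\lambda}\,\frac{d\lambda}{\sqrt\lambda}=\sqrt t .
$$

Apply this to each eigenvalue of $C$. By Lemma 2 and $P_\emptyset=0$,

$$
\sum_{S\ne\emptyset}\xi(S)P_S=\frac G\pi\int_0^\infty C(C+\lambda I)^{-1}\frac{d\lambda}{\sqrt\lambda}=G\,C^{1/2}=M .
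$$

Since $\operatorname{tr}P_S=|S|$, the objective of (II.1) equals $\operatorname{tr}J$ for every design. Lemma 1 now shows that $\xi$ is feasible and optimal, with value $G^2$.

The number of runs of $b$ is $\sum_S\xi(S)\le\sum_S|S|\xi(S)=G^2$. Also $\det(I+K/\lambda)\le e^{\operatorname{tr}K/\lambda}\le e^{\rho^2/\lambda}$, so

$$
\sum_{S\ne\emptyset}\xi(S)\le\frac G\pi\int_0^\infty\left(1-e^{-\rho^2/\lambda}\right)\frac{d\lambda}{\sqrt\lambda}=\frac{2G\rho}{\sqrt\pi}. \qquad■
$$

*Remark 2:* The same argument solves the problem of estimating the whole mean vector, which has no reference system. Use the vectors $x_i=\Sigma^{1/2}e_i$, with $C=K=\Sigma$. A fractional design with $N$ observations has $\operatorname{tr}J=N$. Its total variance is $\operatorname{tr}(\Sigma J^{-1})\ge(\operatorname{tr}\Sigma^{1/2})^2/N$, and the determinantal mixture attains equality. Under $Q_\lambda$, system $i$ is included with probability $[\Sigma(\Sigma+\lambda I)^{-1}]_{ii}$ [18]. Its sample size is therefore proportional to $(\Sigma^{1/2})_{ii}$. For diagonal $\Sigma$ this is the familiar rule $n_i\propto\sigma_i$.

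*Lemma 3:* Given the past, the expected cost of SAMPLE$(b,g,A)$ is at most

$$
(1+\epsilon)\,T(b,g,A)+k\left(1+\epsilon^{-1}\log k\right).
$$

Given the past and the design, each $\hat d_j$ is normal with mean $d_j$. If $\Sigma\preceq A$, its variance is at most $g_j^2$.

*Proof:* By Theorem 1, the Poisson part has expected cost at most $(1+\epsilon)T$. To bound $u$, we use the following inequality, obtained by iterating Corollary 3.3 of [24]. For a fixed symmetric matrix $H$ and independent random symmetric matrices $Y_S$,

$$
\mathrm E\operatorname{tr}\exp\Big(H+\sum_SY_S\Big)\le\operatorname{tr}\exp\Big(H+\sum_S\log\mathrm Ee^{Y_S}\Big).
$$

Take $H=\epsilon M$ and $Y_S=-\epsilon n_SP_S$. Since $P_S$ is a projection,

$$
\log\mathrm Ee^{Y_S}=-(1+\epsilon)(1-e^{-\epsilon})\xi(S)P_S\preceq-\epsilon\,\xi(S)P_S .
$$

By Theorem 1, the right side of the inequality is at most $k-1$. If $\ell$ is the largest eigenvalue of $M-\sum_Sn_SP_S$, it follows that $\mathrm Ee^{\epsilon\ell_+}\le k$. Jensen's inequality gives $\mathrm Eu\le1+\epsilon^{-1}\log k$. Each added seed costs $k$ observations.

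Next define $\theta\in\mathcal H$ by $d_j=g_j\langle y_j,\theta\rangle$. Under covariance $A$, the differences on seed $l$ are $g_j\langle y_j,\theta+Z_l\rangle$, with $Z_l$ standard normal. Observing them for $j\in S_l$ is equivalent to observing $P_{S_l}(\theta+Z_l)$. The least squares estimate is

$$
\hat\theta=J^{-1}\sum_lP_{S_l}(\theta+Z_l),
$$

with covariance $J^{-1}\preceq M^{-1}$. Hence $\hat d_j=g_j\langle y_j,\hat\theta\rangle$ has variance $g_j^2y_j^\top J^{-1}y_j\le g_j^2$ under $A$.

This estimate is linear in the observations, so it is normal and unbiased under every covariance matrix. Its variance can only decrease when $A$ is replaced by $\Sigma\preceq A$. ■

*Theorem 2:* The single-stream design (II.4) is feasible for (II.1). Its total cost, including the runs of $b$, is at most $3(1+\log k)G^2+k$.

*Proof:* Let $v_1,\dots,v_{k-1}$ be the Gram–Schmidt basis of $y_{j_1},\dots,y_{j_{k-1}}$. The $s_m$ and the $n_m$ are nonincreasing, so $J=\sum_mn_mv_mv_m^\top$. Fix $j$, and let $t_m$ be the squared distance from $y_j$ to $V_{m-1}$. Then $t_m\le s_m^2$ and $t_k=0$. Therefore

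$$
y_j^\top J^{-1}y_j=\sum_m\frac{t_m-t_{m+1}}{n_m}\le\frac1{1+\log k}\int_0^{s_1^2}\frac{dt}{\max\{t,\,s_1^2/k\}}=1 .
$$

The total cost is at most $(1+\log k)(\sum_ms_m^2+2s_1^2)+k$. It remains to show that $\sum_ms_m^2\le G^2$.

Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $M$. For $r\le k-1$, let $U$ have columns $M^{-1/2}y_{j_m}$, $m\le r$. These are unit vectors by Lemma 1. Eigenvalue interlacing and Hadamard's inequality give

$$
\prod_{m\le r}s_m^2=\det(U^\top MU)\le\det(U^\top U)\prod_{m\le r}\kappa_m\le\prod_{m\le r}\kappa_m .
$$

For two nonincreasing positive sequences, these inequalities between partial products imply the same inequalities between partial sums [19, Chapter 5]. Thus $\sum_ms_m^2\le\operatorname{tr}M=G^2$. ■

## IV. STATISTICAL VALIDITY

The results of this section hold for every mean vector, with no limit in $\alpha$ or $\delta$. For UCDS we need one standard fact.

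*Lemma 4:* ([5], Theorem II.13) Let a $\nu\times k$ matrix, $\nu\ge k$, have independent standard normal entries, and let $t>0$. Its largest singular value exceeds $\sqrt\nu+\sqrt k+t$ with probability at most $e^{-t^2/2}$. Its smallest singular value is below $\sqrt\nu-\sqrt k-t$ with probability at most $e^{-t^2/2}$.

In UCDS, given $\hat D$, the matrix $\nu\,\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}$ is distributed as the Gram matrix of the columns of such a matrix. By the choice of $\nu$, the event

$$
\mathcal E=\left\{\Sigma\preceq A\preceq\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2\Sigma\right\}\quad\text{satisfies}\quad\Pr\{\mathcal E^c\mid\hat D\}\le q. \tag{IV.1}
$$

*Theorem 3:* For every $\mu$ and every positive definite $\Sigma$, both KCDS and UCDS select a good system with probability at least $1-\alpha$.

*Proof:* Consider KCDS with any fixed $A\succeq\Sigma$, and let $j$ be a best system. Condition on everything before the observations of Step 3 are taken, including their design.

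If $\hat b$ is not good, then $j\ne\hat b$ and $d_j+\delta\le0$. Selecting $\hat b$ in Step 3 then requires $\hat d_j-d_j\ge ag_j$. By Lemma 3, this has conditional probability at most $e^{-a^2/2}=\alpha/3$.

Suppose that Step 4 is reached and uses $n$ seeds. A given system that is not good has a sample mean at least that of $j$ with probability at most $\exp(-n\delta^2/(2D_A^2))\le\alpha/(3k)$. So Step 4 contributes at most $\alpha/3$, and the total error probability is at most $2\alpha/3$.

For UCDS, apply this conditionally on $A$, and add $\Pr\{\mathcal E^c\}\le\alpha/3$. ■

Only the variance requirements were used. Theorem 3 therefore also holds if each call of SAMPLE uses the single-stream design on fresh seeds.

## V. EFFECTIVENESS

In this section, as in [25], we assume that

$$
\Delta_j=\mu_1-\mu_j\ge\delta\quad\text{for all }j\ge2, \tag{V.1}
$$

and we put $\Delta_1=0$. Let $G_*$, $\rho_*$ and $T_*$ be the quantities (II.2) for $b=1$, $g_j=\Delta_j+\delta$ and $A=\Sigma$. They agree with the definitions in Section I.

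### A. Lower Bound for All Procedures

*Theorem 4:* Under (V.1), every valid procedure satisfies

$$
\mathrm E_\mu N\ge2G_*^2\,(1-2\alpha)\log\frac{1-\alpha}\alpha ,
$$

even if it knows $\Sigma$.

*Proof:* We may assume that $\mathrm E_\mu N<\infty$ and that no entry is read twice. Write

$$
X_{il}=\langle x_i,\theta+Z_l\rangle,\qquad x_i=\Sigma^{1/2}e_i,\qquad\theta=\Sigma^{-1/2}\mu,
$$

where the $Z_l$ are independent standard normal vectors in $\mathbb R^k$.

Suppose that step $t$ reads $X_{il}$, and that the systems in $S$ have already been run on seed $l$. Let $v_t$ be the unit vector obtained by orthogonalizing $x_i$ against $\{x_j:j\in S\}$. It is determined by the past. Given the past, the new observation is an invertible affine function, not involving $\theta$, of $\langle v_t,\theta+Z_l\rangle$.

The past reveals only components of $Z_l$ orthogonal to $v_t$, together with components on other seeds. So the conditional law of this variable is $N(\langle v_t,\theta\rangle,1)$. By the chain rule, the Kullback–Leibler divergence from the law of the whole record under $\theta$ to its law under $\theta-h$ equals

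$$
\frac12\,\mathrm E_\mu\sum_{t\le N}\langle v_t,h\rangle^2 .
$$

Take $h=h_j$ from Lemma 1. Under $\theta-h_j$, the difference between the means of systems 1 and $j$ is

$$
\Delta_j-(\Delta_j+\delta)\langle y_j,h_j\rangle=-\delta .
$$

System 1 is then not good, so it is selected with probability at most $\alpha$. Under $\theta$ it is the only good system, so it is selected with probability at least $1-\alpha$. The data processing inequality gives

$$
\frac12\,\mathrm E_\mu\sum_{t\le N}\langle v_t,h_j\rangle^2\ge(1-2\alpha)\log\frac{1-\alpha}\alpha .
$$

Average over $j$ with weights $p_j$. By (III.1), $\sum_jp_j\langle v,h_j\rangle^2\le G_*^{-2}$ for every unit vector $v\in\mathbb R^k$. This proves the theorem. ■

### B. Sample Size of KCDS and UCDS

Below, $c$ denotes a universal constant that may change from line to line. Put

$$
\Lambda=\log\frac1{\beta(D_\Sigma)}=\log\left[k(2+L)(2+D_\Sigma/\delta)^2\right].
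$$

*Theorem 5:* Under (V.1), KCDS satisfies

$$
\mathrm E_\mu N\le(2+c\epsilon)\,T_*L+c\,\epsilon^{-2}\Lambda^2\,(G_*^2+k). \tag{V.2}
$$

UCDS satisfies the same bound with the additional term $c\,\epsilon^{-2}k(k+L)$.

*Proof:* We first run KCDS with a fixed matrix $A$. Write $\beta=\beta(D_A)$ and $\Lambda_A=\log(1/\beta)$. Then $R\le c\Lambda_A$ and $z^2\le c\Lambda_A$. Let $G_A$, $T_A$ and $M_A$ correspond to $b=1$, $g_j=\Delta_j+\delta$ and $A$.

*A bound for every history.* In round $r$ we always have $g_j\ge\epsilon2^r\delta/(6z)$. In Step 3 we always have $g_j\ge\delta/(2(a+z))$. By Lemma 3 and (III.2), the conditional expected cost of each call is at most a deterministic number. The sum of these numbers and the costs of Steps 1 and 4 is at most

$$
c\,\epsilon^{-2}k\,(2+D_A/\delta)^2(2+L)\Lambda_A^2=c\,\epsilon^{-2}\Lambda_A^2/\beta. \tag{V.3}
$$

This bound does not require $\Sigma\preceq A$.

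*Accuracy of the estimates.* Now suppose that $\Sigma\preceq A$. Call Step 1 *accurate* if every $\hat\mu_1-\hat\mu_j$ is within $D_A$ of $\Delta_j$. Call an execution of SAMPLE *accurate* if $|\hat d_j-d_j|\le zg_j$ for all $j$. Each of these $R+2$ stages fails to be accurate with conditional probability at most $2ke^{-z^2/2}=\beta/(R+2)$. Hence all are accurate with probability at least $1-\beta$.

We claim that, if all earlier stages are accurate, then at the start of round $r$,

$$
|\hat\Delta_j-\Delta_j|\le\tfrac12(\Delta_j+\eta_r)\quad\text{for all }j. \tag{V.4}
$$

For $r=R$, the left side is at most $2D_A\le\eta_R/2$. Suppose that (V.4) holds and round $r$ is accurate. After adding a common constant, the new estimates are $-\Delta_j+\zeta_j$, where

$$
|\zeta_j|\le\frac\epsilon6(\hat\Delta_j+\eta_r)\le\frac\epsilon4(\Delta_j+\eta_r).
$$

Their maximum lies in $[-\epsilon\eta_r/4,\ \epsilon\eta_r/4]$. The new estimated gaps therefore satisfy

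$$
|\hat\Delta_j-\Delta_j|\le\frac\epsilon4(\Delta_j+2\eta_r)\le\epsilon(\Delta_j+\eta_{r-1}),\qquad\text{where }\eta_0=\delta. \tag{V.5}
$$

This proves the claim.

*Cost of Step 2.* Under (V.4) we have $\Delta_{\hat b}\le\eta_r$ and $\Delta_j+\eta_r\le2(\hat\Delta_j+\eta_r)$. Write $\|w\|_*^2=w^\top M_A^{-1}w$. Lemma 1 gives $\|x_1-x_j\|_*\le\Delta_j+\delta$. Since $\eta_r\ge2\delta$,

$$
\|x_{\hat b}-x_j\|_*\le\Delta_{\hat b}+\Delta_j+2\delta\le2(\Delta_j+\eta_r)\le24zg_j/\epsilon .
$$

Apply the last part of Lemma 1 with $M'=(24z/\epsilon)^2M_A$. It gives $G(\hat b,g,A)\le24zG_A/\epsilon$. So the $T$-values of the $R$ rounds sum to at most $c\,\epsilon^{-2}\Lambda_A^2G_A^2$ while the earlier stages are accurate.

*Cost of Step 3.* After accurate rounds, (V.5) gives $|\hat\Delta_j-\Delta_j|\le\epsilon(\Delta_j+\delta)$. In particular $\Delta_{\hat b}\le\delta/3$, so $\hat b=1$ by (V.1). The targets of Step 3 satisfy

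$$
\frac{1-\epsilon}{1+\epsilon}\,(\Delta_j+\delta)\le(a+z)g_j\le\Delta_j+\delta .
$$

By the left inequality, the $T$-value of this call is at most

$$
\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2(a+z)^2\,T_A\le(2+c\epsilon)T_AL+c\,\epsilon^{-1}\Lambda_AG_A^2 .
$$

Here we used $(a+z)^2\le(1+\epsilon)a^2+(1+\epsilon^{-1})z^2$. By the right inequality, an accurate call has $\hat d_j+\delta\ge ag_j$ for all $j$. In that case Step 4 is not reached.

*Total for KCDS.* Step 1 and the additive terms of Lemma 3 cost at most $c\,\epsilon^{-1}k\Lambda_A^2$. By (V.3), the stages that follow an inaccurate stage contribute at most $\beta\cdot c\,\epsilon^{-2}\Lambda_A^2/\beta$ in expectation. Adding all terms, for every $A\succeq\Sigma$,

$$
\mathrm E_\mu N\le(2+c\epsilon)T_AL+c\,\epsilon^{-2}\Lambda_A^2(G_A^2+k). \tag{V.6}
$$

The case $A=\Sigma$ is (V.2).

*Total for UCDS.* On the event $\mathcal E$ of (IV.1), monotonicity gives $T_A\le(1+c\epsilon)T_*$, $G_A^2\le cG_*^2$ and $\Lambda_A\le c\Lambda$. So (V.6) is bounded by the right side of (V.2).

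To treat $\mathcal E^c$, let $W$ be the larger of 1 and the top eigenvalue of $\Sigma^{-1/2}A\,\Sigma^{-1/2}$. Then $D_A^2\le WD_\Sigma^2$, so (V.3) is at most $c\,\epsilon^{-2}W^2\Lambda^2/\beta(D_\Sigma)$. Lemma 4 and $\nu\ge k$ give $\mathrm E[W^4\mid\hat D]\le c$. By the Cauchy–Schwarz inequality and $q\le\beta(\hat D)^2$, the contribution of $\mathcal E^c$ is at most

$$
c\,\epsilon^{-2}\Lambda^2\,\frac{\mathrm E\beta(\hat D)}{\beta(D_\Sigma)}\le c\,\epsilon^{-2}\Lambda^2\left(1+\mathrm E\frac{D_\Sigma^2}{\hat D^2}\right).
$$

The pair of systems attaining $D_\Sigma$ shows that $\hat D^2\ge D_\Sigma^2\,\chi_3^2/3$, where $\chi_3^2$ is chi-square with three degrees of freedom. The last expectation is therefore at most 3.

Finally, the first two steps of UCDS cost $k(\nu+5)$ observations. Since $\mathrm E\hat D\le kD_\Sigma$, Jensen's inequality gives $\mathrm E\nu\le c\,\epsilon^{-2}(k+L+\Lambda)$. This completes the proof. ■

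*Corollary 1:* For known positive definite $\Sigma$, (I.1) holds at every $\mu$ satisfying (V.1). KCDS with $\epsilon=\min\{1/4,L^{-1/4}\}$ achieves the upper bound at all such $\mu$ simultaneously.

*Proof:* Combine Theorems 3, 4 and 5. The second term of (V.2) is $O(\sqrt L\log^2L)$ as $\alpha\to0$. ■

For UCDS, fix $\Sigma$, $\epsilon$ and the ratios $\Delta_j/\delta\ge1$. Let $\delta\to0$ and $\alpha\to0$ with $\log(1/\delta)=o(\sqrt L)$. Then $T_*$ grows like $\delta^{-2}$, and Theorem 5 gives $\limsup\mathrm E_\mu N/(T_*L)\le2+c\epsilon$. In this regime the same leading bound holds without knowledge of $\Sigma$.

### C. Examples

The examples are exact calculations. In the first two, $\Delta_j=\delta$ for all $j\ge2$.

*1) Equal variances of differences:* Suppose that $\mathrm{Var}(X_i-X_j)=2\tau^2$ for all $i\ne j$. By symmetry and concavity, the uniform $p$ is optimal, and

$$
G_*=\frac{\tau}{2\delta}\cdot\frac{\sqrt k+k-2}{\sqrt{k-1}},\qquad\rho_*=\frac{\tau}{\sqrt2\,\delta}.
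$$

The two sides of (I.1) differ by a factor $1+O(k^{-1/2})$. For independent outputs, the square-root allocation of [14] and [25] meets the variance targets at cost $\tau^2(1+\sqrt{k-1})^2/(4\delta^2)$. This equals $G_*^2(1+O(1/k))$.

*2) Systems built from shared components:* Let $k=2^d$, and index the systems by $s\in\{0,1\}^d$, with $s=0$ the best. Suppose that

$$
X_s=\mu_s+\sum_{t=1}^ds_tZ_t+k^{-1/2}Z_s',
$$

where all the $Z_t$ and $Z'_s$ are independent standard normal. Represent the differences by their coefficient vectors in $\mathbb R^{d+k}$. The matrix

$$
M'=\frac1{4\delta^2}\operatorname{diag}\Big(2d\,I_d,\ \frac4kI_k\Big)
$$

satisfies the condition of Lemma 1. Hence $T_*\le2G_*^2\le(d^2+2)/\delta^2$.

With independent seeds, raising $\mu_s$ by $2\delta$ in the argument of Theorem 4 gives a lower bound for each system $s\ne0$. These bounds sum to a coefficient of $2L$ that is at least $\sum_s\sum_ts_t/(4\delta^2)=kd/(8\delta^2)$. If every seed is used for all systems, the coefficient is at least $k\rho_*^2\ge kd/(4\delta^2)$. Every pairwise difference has variance at least 1, so bounds that add one pairwise term for each system are also at least of order $k/\delta^2$.

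For $k=1024$, the coefficient of $2L/\delta^2$ is at most 102 under the determinantal rule. It is at least 1280 under independent sampling, and at least 2560 under full CRN.

*3) Two independent systems:* The cheapest way to meet the variance target $g_2^2$ costs $(\sigma_1+\sigma_2)^2/g_2^2$, while $G^2=(\sigma_1^2+\sigma_2^2)/g_2^2$. The ratio takes every value in $(1,2]$. So the factor 2 in the design bound $T\le2G^2$ cannot be improved in terms of $G$ alone.

## VI. CONCLUSION

For normal outputs with known covariance and a best system that leads by at least $\delta$, one spectral quantity determines the first-order cost of good selection within a factor of 2. The comparison is with all ways of allocating observations and seeds. The factor tends to 1 when $\rho_*/G_*\to0$. A mixture of determinantal distributions attains the upper bound, and the resulting procedure remains valid in finite time when the covariance matrix is estimated.

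Three questions remain. First, we have not determined the exact constant within (I.1) when a few comparisons dominate the cost. Second, we do not know whether the factor $\log k$ in Theorem 2 is necessary for single-stream designs. Third, the constants in the refinement step are large, and we make no claim about performance at conventional values of $\alpha$. A fully sequential implementation that reuses earlier observations would be worth developing.
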